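\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathrm{i}}
\newcommand{\B}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Convergence Rates for the Action of the Generating Function of Bernoulli Polynomials on Symmetric and Sectorial Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lanczos approximation of order $p$ to the generating function $q(\tau,w)$ of Bernoulli polynomials requires $N$ shifted linear systems when $w$ is replaced by a matrix. Aceto and Gemignani showed that its $L^2(0,1)$ error has order $|w|^pN^{1/2-p}$. We study how much accuracy $N$ such systems can deliver in exact arithmetic. With the original shifts, we obtain superexponential $L^2$ convergence for fixed $w$. For fixed $0<\tau<1$ we find the exact asymptotics of the least uniform error on the real axis, which decays geometrically. With graded shifts, we obtain the $L^2$ bound
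$C|w|^pN^{-(2p-1)/4}\exp(-\sqrt{\pi(\pi-2\theta)(2p-1)N})$
throughout the sector $|\arg(-w)|\le\theta<\pi/2$. No separated approximation with the same number of terms improves this bound by more than a constant factor.
\end{abstract}

\section{Introduction}
The subject of this paper is the generating function of Bernoulli polynomials,
\[
q(\tau,w)=\frac{we^{w\tau}}{e^w-1},\qquad 0\le\tau\le1,
\]
extended by $q(\tau,0)=1$. Its action $\B u(\tau)=q(\tau,A)\B f$ solves the non-local boundary value problem \cite{BEG1}
\begin{equation}\label{bvp}
\B u'(\tau)=A\B u(\tau),\quad 0<\tau<1,\qquad \int_0^1\B u(\tau)\,d\tau=\B f .
\end{equation}
Throughout, $p\ge1$ is an integer, $w=2\pi z$ and $Q(\tau,z)=q(\tau,2\pi z)$. The symbol $\|\cdot\|_\sigma$ denotes the $L^\sigma(0,1)$ norm in $\tau$, and vectors are measured in the Euclidean norm.

Boito, Eidelman and Gemignani \cite{BEG1,BEG2} approximated $Q$ by accelerated Fourier series. Their methods solve $N$ systems with matrices $(A/2\pi)^2+\kappa^2I$, for the \emph{shifts} $\kappa=1,\dots,N$, and reuse the solutions for every $\tau$. Aceto and Gemignani \cite{AG} recognized these methods as Lanczos approximations, whose remainder is
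\begin{equation}\label{lanc}
R_{p,N}(\tau,z)=\sum_{|k|>N}\Big(\frac z{\mc k}\Big)^{p-1}\frac{z}{z-\mc k}\,e^{2\pi\mc k\tau}.
\end{equation}
Their main estimate \cite[Theorem 1]{AG} reads
\begin{equation}\label{old}
\|R_{p,N}(\cdot,z)\|_2\sim\sqrt{\frac2{2p-1}}\;|z|^pN^{1/2-p},\qquad N\to\infty .
\end{equation}
Their Theorem 2 concerns the error at fixed $z$ and fixed $\tau\in(0,1)$, which also decays algebraically. They then add $\ell$ rational corrections at the price of $2\ell$ more systems.

Faster rates are known for neighbouring problems. For a fixed piecewise analytic function, Euler summation of the Fourier series converges geometrically away from the jumps \cite{Boyd}; see \cite{BMW} for Fourier--Pad\'e methods. Shared poles for the exponential on time intervals away from zero are studied in \cite{GS}, and a kernel related to $q$ is compressed on bounded spectral intervals in \cite{KCP}. The closest results for unbounded spectra and times down to zero that we know of use sinc quadrature \cite{GM,Vas}. For a different integral condition, and a sectorial operator of half-angle $\theta$ in a Banach space, the quadrature error in \cite{Vas} is $O(\exp(-\sqrt{\pi d\alpha(N+1)}))$ with $N+1$ resolvents. Here $d<\pi/2-\theta$, and $\alpha\in(0,1)$ measures the smoothness of the data. No lower bound is given there.

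We improve the estimates of \cite{AG} in three ways, each time with at most $N$ systems.
\begin{itemize}
\item With the shifts $1,\dots,N$ and any fixed $z\notin\mc\mathbb Z$, we reduce the $L^2$ error to order $|z|^{2N}(N!)^{-2}N^{-3(2p-1)/4}$ and find its asymptotic constant (Theorem~\ref{fixed}).
\item With the same shifts and fixed $\tau\in(0,1)$, the least possible error over all real $z$ is asymptotic to $C(\tau)\sqrt N\rho(\tau)^N$, with explicit $C(\tau)$ and $\rho(\tau)<1$ (Theorem~\ref{point}).
\item Our main result concerns the sector
\[
\Sigma=\{z:|\arg(-z)|\le\theta\}\cup\{0\},\qquad 0\le\theta<\pi/2,\qquad \delta=\pi/2-\theta .
\]
With shifts independent of $\tau$ and $z$, the factor $N^{-\alpha}$ in \eqref{old}, where $\alpha=p-1/2$, can be replaced by
\[
C\,N^{-\alpha/2}\exp\big(-2\sqrt{\pi\delta\alpha N}\big)
\]
for all $z\in\Sigma$ at once (Theorem~\ref{upper}). The exponent is twice that of the sinc estimate with $d=\delta$. Both the exponent and the power of $N$ are optimal among all approximations that combine $2N+p$ vectors with $\tau$-dependent coefficients (Theorem~\ref{lower}).
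\end{itemize}

Several of our tools are classical. Interpolation with prescribed poles is treated by Walsh \cite{Walsh}, and its confluent case is the Pad\'e-type approximation of Brezinski \cite{Brez}. The square-root grading of the shifts goes back to Ganelius \cite{Gan}; see also \cite{TNW}. Tanaka, Okayama and Sugihara \cite{TOS} used this grading to attain the exact optimal order of sampling formulas in weighted Hardy spaces. Our argument must also exploit the discreteness of the poles of $Q$, which produces the factor $N^{-\alpha/2}$, and our lower bound must hold for one specific kernel.

Section~\ref{s2} introduces the approximants and their remainder. Section~\ref{s3} deals with the original shifts and Section~\ref{s4} with the graded ones. Section~\ref{s5} returns to \eqref{bvp} and proves the lower bound. Section~\ref{s6} lists some open questions.

\section{Rational Acceleration of Fourier Expansions}\label{s2}
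Direct integration gives
\begin{equation}\label{four}
\int_0^1Q(\tau,z)\,d\tau=1,\qquad \int_0^1Q(\tau,z)e^{-2\pi\mc k\tau}d\tau=\frac z{z-\mc k},\quad k\ne0 .
\end{equation}
Take positive shifts $\kappa_1,\dots,\kappa_N$, possibly repeated, and a polynomial $\Omega$ of degree $2N$ without zeros on $\mc\mathbb R\setminus\{0\}$. Put
\[
D(z)=\prod_{j=1}^N(z^2+\kappa_j^2),\qquad T(z)=\frac{z^{p-1}\Omega(z)}{D(z)} .
\]
Let $P(\tau,\cdot)$ be the polynomial of degree less than $2N+p$ that interpolates $D\,Q(\tau,\cdot)$ at the zeros of $z^p\Omega(z)$, counted with multiplicity. Our approximant and its error are
\[
G=P/D,\qquad E=Q-G .
\]

The number of systems is the same as in \cite{AG}. Indeed, write $\hat A=A/2\pi$, $\B y_0=\B f$ and $\B y_j=(\hat A^2+\kappa_j^2I)^{-1}\B y_{j-1}$. Repeated polynomial division shows that $G(\tau,\hat A)\B f$ is a combination of the $2N+p$ vectors
\begin{equation}\label{vectors}
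\B f,\ \hat A\B f,\dots,\hat A^{p-1}\B f,\qquad \B y_j,\ \hat A\B y_j\quad(1\le j\le N).
\end{equation}
The coefficients depend on $\tau$, but not on $A$ or $\B f$.

\begin{lemma}\label{rem}
The Fourier coefficients of $E(\cdot,z)$ are $e_0(z)=0$ and
\begin{equation}\label{ek}
e_k(z)=\frac z{z-\mc k}\,\frac{T(z)}{T(\mc k)},\qquad k\neq0,
\end{equation}
where $1/T(\mc k)=0$ if $|k|$ is a shift.
\end{lemma}
\begin{proof}
Interpolation in $z$ commutes with integration in $\tau$, so we may treat each function in \eqref{four} separately. The polynomial $D$ is reproduced, whence $e_0=0$. For $k\ne0$,
\[
\frac z{z-\mc k}\Big(D(z)-\frac{z^{p-1}\Omega(z)}{T(\mc k)}\Big)
\]
is a polynomial of degree less than $2N+p$, since the bracket vanishes at $\mc k$. It agrees with $D(z)z/(z-\mc k)$ at the zeros of $z^p\Omega$, with multiplicity. It is therefore the interpolant, and \eqref{ek} follows.
\end{proof}

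Since $e_0=0$, each of these approximants satisfies the integral condition in \eqref{bvp} exactly.

\section{Error Estimates and Convergence for the Original Shifts}\label{s3}
In this section $\kappa_j=j$, and we write
\[
D_N(z)=\prod_{j=1}^N(z^2+j^2),\qquad Z_N(z)=\frac{z^{2N}}{D_N(z)} .
\]
The simplest choice of $\Omega$ already improves on \eqref{old}.

\begin{theorem}\label{fixed}
Let $\Omega(z)=z^{2N}$ and fix $z\in\mathbb C\setminus\mc\mathbb Z$. Then $\|E(\cdot,z)\|_2\le|Z_N(z)|\,\|R_{p,N}(\cdot,z)\|_2$ for every $N$, and
\[
\lim_{N\to\infty}\frac{(N!)^2N^{3(2p-1)/4}}{|z|^{2N+p}}\,\|E(\cdot,z)\|_2
=\Big|\frac{\pi z}{\sinh\pi z}\Big|\Big(\frac32\Big)^{(2p-1)/4}\Gamma(p-\tfrac12)^{1/2}.
\]
\end{theorem}
\begin{proof}
By \eqref{ek}, $e_k=0$ for $|k|\le N$. For $|k|>N$, $e_k$ is the $k$th coefficient in \eqref{lanc} times $Z_N(z)\varpi_k$, where $\varpi_k=\prod_{j\le N}(1-j^2/k^2)\in(0,1)$. Parseval's identity gives the inequality, and also
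\[
\|E(\cdot,z)\|_2^2=(2+o(1))\,|z|^{2p}|Z_N(z)|^2\sum_{k>N}k^{-2p}\varpi_k^2 .
\]
Let $s=\sum_{j\le N}j^2\sim N^3/3$. We have $\varpi_k\le e^{-s/k^2}$, and $\varpi_k\to e^{-1/y^2}$ for $k=\lceil y\sqrt s\,\rceil$ and fixed $y>0$. Dominated convergence, with a multiple of $\min(1,y^{-2p})$ as majorant, yields
\[
2s^{p-1/2}\sum_{k>N}k^{-2p}\varpi_k^2\ \longrightarrow\ 2\int_0^\infty y^{-2p}e^{-2/y^2}dy=2^{1/2-p}\,\Gamma(p-\tfrac12).
\]
Finally, $(N!)^2z^{-2N}Z_N(z)\to\pi z/\sinh\pi z$ by Euler's product.
\end{proof}

We next fix $\tau\in(0,1)$ and ask for the best accuracy that these shifts allow on the whole real axis, namely
\[
\mathcal E_N(\tau)=\inf_P\ \sup_{x\in\mathbb R}\big|Q(\tau,x)-P(x)/D_N(x)\big| ,
\]
where $P$ ranges over all polynomials. Since $Q(\tau,\cdot)$ is real and bounded on $\mathbb R$, it suffices to consider the space $V_N$ of quotients $P/D_N$ with $P$ real and $\deg P\le2N$.

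For $\xi\in\mathbb C\setminus[1,\infty)$ put $v(\xi)=\sqrt{1-\xi}$, with the principal branch, and $\phi=(1-v)/(1+v)$. Note that $\xi\phi'/\phi=1/v$. Let $B(x)=\prod_{j\le N}(x-\mc j)/(x+\mc j)$. For $k>N$ we have $B(\mc k)/k=(k-1)!^2/((k-N-1)!\,(k+N)!)$, so
\[
\sum_{k>N}\frac{B(\mc k)}k\,\xi^k=\frac{(N!)^2\,\xi^{N+1}}{(2N+1)!}\,{}_2F_1(N+1,N+1;2N+2;\xi)=2\mathcal L_N(2/\xi-1),
\]
where $\mathcal L_N$ is the Legendre function of the second kind. We use the classical formula \cite{Hob}
\[
\mathcal L_N(\cosh\omega)\sim\sqrt{\pi/N}\;e^{-(N+1)\omega}(1-e^{-2\omega})^{-1/2},
\]
which holds locally uniformly for $\re\omega>0$. In our case $e^{-\omega}=\phi(\xi)$. The series thus continues to $\mathbb C\setminus[1,\infty)$, and its quotient by $\sqrt{\pi/N}\,\phi^{N+1}$ tends locally uniformly to $(1+v)v^{-1/2}$. The point $\xi=0$ is covered by the maximum principle. Applying $\xi\,d/d\xi$ twice, we obtain, again locally uniformly,
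\begin{equation}\label{SN}
S_N(\xi):=\sum_{k>N}kB(\mc k)\xi^k=(1+o(1))\sqrt\pi\,N^{3/2}(1+v)\,v^{-5/2}\phi^{N+1}.
\end{equation}
This leads to the following counterpart of \cite[Theorem 2]{AG}.

\begin{theorem}\label{point}
Fix $0<\tau<1$, and let $v_0=\sqrt{1-e^{2\pi\mc\tau}}$ and $\rho=|1-v_0|/|1+v_0|<1$. Then
\[
\lim_{N\to\infty}\frac{\mathcal E_N(\tau)}{\sqrt N\,\rho^{N+1/2}}=\frac{\sqrt\pi}{|v_0|^{1/2}\re v_0}.
\]
\end{theorem}
\begin{proof}
Let $\zeta=e^{2\pi\mc\tau}$ and $\xi=\varrho\zeta$ with $0<\varrho<1$. As $\varrho\to1$, the Abel means of the Fourier series of $Q$ converge at $\tau$, and the Poisson kernel tends to zero there. By \eqref{four},
\[
Q(\tau,x)=\lim_{\varrho\to1}2\re\sum_{k\ge1}\frac{\mc k\xi^k}{x-\mc k},\qquad x\in\mathbb R .
\]
Each function $(1-B(\mc k)/B(x))/(x-\mc k)$ lies in the span of $1/(x-\mc j)$, $1\le j\le N$. Moreover,
\[
\sum_{k\ge1}\frac{\mc kB(\mc k)\xi^k}{x-\mc k}=-\int_0^\infty S_N(\xi e^{-s})e^{-\mc xs}ds .
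\]
The space $V_N$ is closed under pointwise limits. Hence
\begin{equation}\label{inV}
Q(\tau,x)+2\re\frac{J(x)}{B(x)}\in V_N,\qquad J(x)=\int_0^\infty S_N(\zeta e^{-s})e^{-\mc xs}ds .
\end{equation}

On the segment from $0$ to $\zeta$ we have $|\arg v|\le\pi/4$ and $|v|\le\sqrt2$. Therefore $\re(1/v)\ge1/2$, and so $|\phi(\zeta e^{-s})|\le\rho e^{-s/2}$. By \eqref{SN}, the ratio $S_N(\zeta e^{-s/N})/S_N(\zeta)$ tends to $e^{-s/v_0}$, and for large $N$ it is bounded by a fixed multiple of $e^{-s/2}$. It thus converges in $L^1(0,\infty)$. With $\mu=1/v_0$ this gives, uniformly in $x\in\mathbb R$,
\[
J(x)=\frac{S_N(\zeta)}N\Big(\frac1{\mu+\mc x/N}+o(1)\Big)
=\frac{S_N(\zeta)}{2N\re\mu}\Big(1+\frac{\bar\mu-\mc x/N}{\mu+\mc x/N}+o(1)\Big).
\]
The real part of any constant multiple of $1/B$ belongs to $V_N$. So \eqref{inV} provides $r_N\in V_N$ such that, uniformly on $\mathbb R$,
\begin{equation}\label{osc}
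r_N(x)-Q(\tau,x)=a_N\big(\cos\psi_N(x)+o(1)\big),\qquad a_N=\frac{|S_N(\zeta)|}{N\re\mu}.
\end{equation}
Here $\psi_N$ is a continuous argument of $S_N(\zeta)(\bar\mu-\mc x/N)/((\mu+\mc x/N)B(x))$. In particular, $\mathcal E_N(\tau)\le(1+o(1))a_N$.

The function $\psi_N$ decreases by $2\pi(N+1)$ along $\mathbb R$. The error \eqref{osc} therefore takes values of modulus $(1+o(1))a_N$ with alternating signs at $2N+2$ points. If the limits of $\psi_N$ are multiples of $\pi$, one of these points is chosen near infinity. Suppose that an element of $V_N$ had a uniform error smaller than all these moduli. Its difference with $r_N$ would be a nonzero element of $V_N$ with $2N+1$ zeros, which is impossible. Hence $\mathcal E_N(\tau)\sim a_N$. To conclude, insert \eqref{SN} and use $\re\mu=\re v_0/|v_0|^2$ and $\rho|1+v_0|^2=|1-v_0^2|=1$.
\end{proof}

\begin{remark}
For symmetric $A$, the vectors \eqref{vectors} give $\B u(\tau)$ with error at most $\mathcal E_N(\tau)\|\B f\|$, however large $\|A\|$ is. The corrected approximant of \cite{AG} has the form $P/D_{N+2\ell}$, so its uniform error on $\mathbb R$ is at least $\mathcal E_{N+2\ell}(\tau)$. For $\tau=1/6$, one of the values tested there, $\rho=2-\sqrt3$. For $\tau=1/2$ we find $\rho=3-2\sqrt2$, the rate familiar from the acceleration of alternating series \cite{CVZ}. The passage from an error of nearly constant modulus to near-equioscillation is the idea behind the Carath\'eodory--Fej\'er method \cite{TG}.
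\end{remark}

\section{Acceleration of Convergence by Graded Shifts}\label{s4}
We now seek a bound over the whole interval $[0,1]$ that holds throughout $\Sigma$. By Lemma~\ref{rem}, $T$ should be small on $\Sigma$ and large at the points $\mc k$.

\subsection{Sums over a graded mesh}
Given $a>0$ and an integer $m\ge1$, let $t_j=a\sqrt j$ for $0\le j\le m$, and let $W=t_m$. The cell $[t_{j-1},t_j]$ has length $h_j\le a$ and midpoint $c_j$, and $1/h_j=2c_j/a^2$.

Put $\Lambda(u)=\max(0,-\log|u|)$. We call an even function $K\ge0$ a \emph{kernel of weight} $\omega>0$ \emph{and decay} $\nu\ge1$ if $K-\omega\Lambda$ is continuous and of bounded variation on $\mathbb R$, and $K(u)=O(e^{-\nu|u|})$ at infinity. Let $I(K)=\int_{\mathbb R}K$. The first inequality below is a variant of Ganelius' lemma \cite{Gan,TOS}.

\begin{lemma}\label{mesh}
For every such kernel there is a constant $C$, depending only on $K$, $\nu$ and $a$, such that
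\begin{equation}\label{m1}
\sum_{j=0}^mK(t-t_j)\ge\frac{2I(K)}{a^2}\,t-C(W+1)e^{-\nu(W-t)}-C,\qquad0\le t\le W .
\end{equation}
If $\omega=1$, then also
\begin{equation}\label{m2}
\sum_{j\ne i}K(c_i-c_j)\le\frac{2I(K)}{a^2}\,c_i+\log h_i+C,\qquad1\le i\le m .
\end{equation}
\end{lemma}
\begin{proof}
Write $I=I(K)$, and let $\Phi(t)$ be the sum of the mean values of $K(t-\cdot)$ over the $m$ cells. On the $j$th cell $|1/h_j-2s/a^2|\le1/a$, so $\Phi(t)$ differs from $2a^{-2}\int_0^WsK(t-s)\,ds$ by at most $I/a$. The integral of $sK(t-s)$ over $\mathbb R$ equals $It$. For $t\ge0$, its integral over $s<0$ lies between $-\int|u|K(u)\,du$ and $0$. Consequently
\begin{equation}\label{Phi}
\frac{2It}{a^2}-\frac Ia-\frac2{a^2}\int_0^\infty(W+s)K(s+W-t)\,ds\ \le\ \Phi(t)\ \le\ \frac{2It}{a^2}+C .
\end{equation}
The integral on the left is $O((W+1)e^{-\nu(W-t)})$.

As $K\ge0$, the sum in \eqref{m1} is at least the sum, over the cells, of the averages of the two endpoint values. For the part $K-\omega\Lambda$, replacing these averages by mean values changes the sum by at most the total variation. The function $\Lambda(t-\cdot)$ is convex on each cell that does not contain $t$, so there the endpoint average is at least the mean. On a cell of length $h$ containing $t$, its endpoint values are at least $\log(1/h)$, and its mean is at most $1+\log(2/h)+\max(0,\log a)$. The sum is therefore at least $\Phi(t)-C$, which proves \eqref{m1}.

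For \eqref{m2} we argue in the same way, using that the midpoint value of a convex function is at most its mean. The sum is then at most $\Phi(c_i)+C$ minus the mean over the $i$th cell. That mean is at least $\log(1/h_i)-\sup|K-\Lambda|$.
\end{proof}

The integrals of our kernels are computed from
\begin{equation}\label{int}
\int_{\mathbb R}\big(\log|2\cosh(u+\mc\varphi)|-|u|\big)du=\sum_{n\ge1}\frac{(-1)^{n-1}\cos2n\varphi}{n^2}=\frac{\pi^2}{12}-\varphi^2,\qquad|\varphi|\le\frac\pi2,
\end{equation}
together with $|\sinh(u+\mc\varphi)|=|\cosh(u+\mc(\pi/2-\varphi))|$.

\subsection{Choice of the nodes and of the shifts}
Fix $2\le\sigma\le\infty$ with $\alpha=p-1+1/\sigma>0$, and write $\chi=\cos\theta$. From now on $c,C,C_1,\dots$ denote positive constants depending only on $p$, $\sigma$ and $\theta$. Our building block is
\[
b(z)=\frac{z^2+2\chi z+1}{z^2+1},
\]
whose zeros $-e^{\pm\mc\theta}$ lie on $\partial\Sigma$. If $z=-e^{u+\mc\varphi}$ with $|\varphi|\le\theta$, then $b=1-\chi/y$ with $y=\cosh(u+\mc\varphi)$. Since $\re y\ge\chi\cosh u$ and $|y|\le\cosh u$, we get $|b|^2=1-\chi(2\re y-\chi)/|y|^2\le1-\chi^2/\cosh u$. On the imaginary axis $|b(\pm\mc e^u)|^2=1+\chi^2/\sinh^2u$. Thus
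\begin{equation}\label{b}
|b(z)|\le\exp\Big(-\frac{\chi^2|z|}{1+|z|^2}\Big)\ \text{ on }\Sigma,\qquad |b(z)|\ge1\ \text{ on }\mc\mathbb R .
\end{equation}
The functions
\begin{align*}
K_1(u)&=-\log|b(-e^{u\pm\mc\theta})|=\log\Big|\frac{\cosh(u+\mc\theta)}{2\sinh(u/2)\sinh(u/2+\mc\theta)}\Big|,\\
K_2(u)&=\log|b(\pm\mc e^u)|=\log\Big|\frac{\cosh(u+\mc\theta)}{\sinh u}\Big|
\end{align*}
are kernels of decay $1$ and $2$, respectively. By \eqref{int}, $I(K_1)=\delta(\pi+\delta)$ and $I(K_2)=\delta(\pi-\delta)$. We set
\[
a^2=4\pi\delta/\alpha,\qquad\gamma_i=2I(K_i)/a^2,\qquad\text{so that }\gamma_1+\gamma_2=\alpha .
\]
Let $M$ be a positive integer, to be fixed shortly, and let $X=Me^W$. Let $t(z)$ be the point of $[0,W]$ nearest to $\log(X/|z|)$. We build $\Omega/D$ as a product of three factors.

\emph{The first factor} carries the graded shifts:
\[
\Pi(z)=\prod_{j=0}^mb(ze^{t_j}/X).
\]
For $M\le|z|\le X$, \eqref{m1} gives, with constants independent of $m$ and $M$,
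\begin{equation}\label{Pi}
\begin{aligned}
-\log|\Pi(z)|&\ge\gamma_1t(z)-C_1(W+1)M/|z|-C,&&z\in\partial\Sigma,\\
\log|\Pi(z)|&\ge\gamma_2t(z)-C_1(W+1)M^2/|z|^2-C,&&z\in\mc\mathbb R .
\end{aligned}
\end{equation}

\emph{The second factor} removes the first $M$ Fourier modes and absorbs the middle terms in \eqref{Pi}. Let $x_0=\chi e^{-3/2}$, fix an integer $L$ with $L\chi^2x_0^2/2\ge1+1/(\chi x_0)$, and put
\[
H(z)=Z_M(z)\,b(z/M)^{LM}.
\]
We claim that
\begin{equation}\label{H}
|H(z)|\le e^{-M\min(1,M/|z|)}\ \text{ on }\Sigma,\qquad
|H(z)|\ge e^{M^3/(3|z|^2)}\ \text{ for }z\in\mc\mathbb R,\ |z|>M .
\end{equation}
The second bound follows from \eqref{b} and $|Z_M(\mc y)|=\prod_{j\le M}(1-j^2/y^2)^{-1}$. For the first, let $x=|z|/M$ and note that $|z^2+j^2|\ge\chi(|z|^2+j^2)$ on $\Sigma$. If $x\le x_0$, then $M!\ge(M/e)^M$ gives $|H|\le|Z_M|\le(e^2x^2/\chi)^M\le e^{-M}$. If $x\ge x_0$, then
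\[
|Z_M(z)|\le\Big(1+\frac1{\chi x^2}\Big)^M\le e^{M/(\chi x_0x)},\qquad|b(z/M)|\le e^{-\chi^2x_0^2/(2x)},
\]
and $|H|\le e^{-M/x}$ by the choice of $L$. This proves \eqref{H}.

We now fix $M=\lceil\max(3C_1,\gamma_1)(W+1)\rceil$. We combine \eqref{H} with \eqref{Pi} when $M\le|z|\le X$, and with \eqref{b} otherwise. The result is
\begin{equation}\label{PiH}
|\Pi H|\le Ce^{-\gamma_1t(z)}\ \text{ on }\partial\Sigma,\qquad|\Pi H|\ge ce^{\gamma_2t(z)}\ \text{ for }z\in\mc\mathbb R,\ |z|>M .
\end{equation}

\emph{The third factor} rebalances the two exponents. Let $\eta=\min(\alpha,1/2)$ and $\beta=\eta-\gamma_1$, and put
\[
U(z)=\prod_{l=1}^{\lfloor W\rfloor}\psi(ze^l/X),\qquad\psi(s)=\frac{(s+e^{-\beta/2})^2}{s^2+1}.
\]
We have $\psi(0)=e^{-\beta}$ and $\psi(\infty)=1$, and $\psi$ has no pole in $\Sigma$ and no zero on $\mc\mathbb R$. Hence $\log|\psi(s)|+\beta\mathbf 1_{\{|s|<1\}}$ is at most $C\min(|s|,1/|s|)$ on $\Sigma$, and at least $-C\min(|s|,1/|s|)$ on $\mc\mathbb R$. These error terms have a bounded sum along a geometric progression of ratio $e$. The number of indices $l$ with $|z|e^l<X$ is $t(z)+O(1)$. So $|U|\le Ce^{-\beta t(z)}$ on $\Sigma$, and $|U|\ge ce^{-\beta t(z)}$ on $\mc\mathbb R$.

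Finally, let $Y=\Omega/D=\Pi HU$. All zeros of $\Omega$ lie in $\Sigma$, so Lemma~\ref{rem} applies. From \eqref{PiH} and the bounds for $U$ we obtain
\begin{equation}\label{Y}
|Y(z)|\le C\Big(\frac{|z|+M}X\Big)^\eta\ \text{ on }\Sigma,\qquad|Y(\mc k)|\ge c\Big(\frac X{|k|}\Big)^{\alpha-\eta}\ \text{ for }|k|>M .
\end{equation}
The first bound is initially obtained on $\partial\Sigma$. It extends to $\Sigma$ by the maximum principle for $Y(z)/(M-z)^\eta$, which vanishes at infinity. We can now prove the main estimate.

\begin{theorem}\label{upper}
Let $0\le\theta<\pi/2$, $2\le\sigma\le\infty$ and $\alpha=p-1+1/\sigma>0$. There is a constant $C=C(p,\sigma,\theta)$ such that, for every $N\ge1$, an approximant $G$ with at most $N$ shifts satisfies
\[
\|E(\cdot,z)\|_\sigma\le C\,|z|^p\,N^{-\alpha/2}\exp\big(-2\sqrt{\pi\delta\alpha N}\big)\qquad\text{for all }z\in\Sigma .
\]
\end{theorem}
\begin{proof}
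Take $T=z^{p-1}Y$. The integers $1,\dots,M$ are shifts, so $e_k=0$ for $|k|\le M$. Let $\varrho=|z|+M$. For $|k|>M$ we have $|z-\mc k|\ge c(\varrho+|k|)$, and \eqref{ek} and \eqref{Y} give
\[
|e_k(z)|\le C|z|^pX^{-\alpha}\,\frac{\varrho^\eta|k|^{1/\sigma-\eta}}{\varrho+|k|}.
\]
Let $\sigma'$ be the exponent conjugate to $\sigma$. Since $0<\eta<1$, splitting the sum at $k=\varrho$ shows that
\[
\sum_{k\ge1}k^{\sigma'(1-\eta)-1}(\varrho+k)^{-\sigma'}\le C\varrho^{-\eta\sigma'} .
\]
The Hausdorff--Young inequality then yields $\|E(\cdot,z)\|_\sigma\le C|z|^pX^{-\alpha}$, where
\[
X^{-\alpha}=M^{-\alpha}e^{-\alpha W}\le Cm^{-\alpha/2}\exp\big(-2\sqrt{\pi\delta\alpha m}\big).
\]
The number of shifts is $m+1+(L+1)M+\lfloor W\rfloor\le(\sqrt m+C_2)^2$. If $\sqrt N\ge C_2+1$, choose $m=\lfloor(\sqrt N-C_2)^2\rfloor$. Then $m\ge cN$ and $\sqrt m\ge\sqrt N-C_2-1$, and the claim follows. For the finitely many other $N$, take $D=\Omega=1$ and use $|e_k|\le C|z|^p|k|^{-p}$ with $p\sigma'>1$.
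\end{proof}

For $p\ge2$ we may take $\sigma=\infty$. The estimate is then uniform on the closed interval $[0,1]$, including the endpoints, where the corrections of \cite{AG} are singular.

\subsection{Explicit constants on the negative axis}
The proof above gives a large constant $C$. For $\theta=0$ and $\sigma=2$, a Chebyshev--Markov choice of $\Omega$ gives a moderate one.

\begin{proposition}\label{expl}
Let $r=2p-1$, $a=\pi/\sqrt r$, $m\ge1$, $M=\lceil3r(W+1)/8\rceil$ and $X=Me^{2W}$. Use the $N=M+m+1$ shifts $1,\dots,M$ and $Xe^{-2t_j}$, $0\le j\le m$. Define
\[
F(s)=\prod_{j=1}^N\big(s^2+\sqrt{2\kappa_j}\,s+\kappa_j\big),\qquad\Omega(s^2)=\frac s2\big(F(s)^2-F(-s)^2\big).
\]
Then $\|E(\cdot,z)\|_2\le12\,|z|^pM^{-r/2}\exp\big(-\pi\sqrt r\,(\sqrt m-\frac12)\big)$ for all $z\le0$.
\end{proposition}
\begin{proof}
Let $z=s^2$ and $g=F(s)/F(-s)$. Since $F(s)F(-s)=D(z)$, we have $T=s^r(g-1/g)/2$. For $\re s>0$ we have $|g|>1$, so the $2N$ zeros of $\Omega$ lie in $(-\infty,0]$. For $z\le0$ we have $|g|=1$, so $|T(z)|\le|z|^{r/2}$. For $y=Xe^{-2t}>M$,
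\[
|T(\pm\mc y)|\ge y^{r/2}\sinh S,\qquad S=\log|g|=\sum_{j=1}^M\log\frac{\sqrt y+\sqrt j}{\sqrt y-\sqrt j}+\sum_{j=0}^mK_0(t-t_j).
\]
Here $K_0(u)=\log\coth(|u|/2)=2\sum_{n\text{ odd}}e^{-n|u|}/n$ and $I(K_0)=\pi^2/2$. If $t\le0$, then $\sinh S\ge\sinh K_0(t)=1/\sinh|t|$, and so $|T(\pm\mc y)|\ge X^{r/2}$.

Let $0<t<W$. The series for $K_0$ shows that the integral term in \eqref{Phi}, including its factor $2/a^2$, is at most $\frac r2(W+1)\sqrt{M/y}$. This is covered by the first sum in $S$, which is at least $\frac43M\sqrt{M/y}$. Since $K_0$ is convex on $(0,\infty)$, the endpoint average can fall below the mean only on the cell containing $t$. There it falls below by at most $1$. Indeed, $K_0$ decreases, and $-uK_0'(u)\le1$ shows that its mean over $(0,l)$ is at most $K_0(l)+1$. Thus $S\ge rt-\pi\sqrt r/2-1$.

The endpoints of that cell also give $S\ge2K_0(\pi/2)>0.84$, so $\sinh S\ge0.406\,e^S$. In all cases $|T(\mc k)|\ge0.406\,e^{-1-\pi\sqrt r/2}X^{r/2}$ for $|k|>M$. The result follows from Lemma~\ref{rem} and Parseval's identity, since $\sum_{k\ne0}z^2/(z^2+k^2)\le\pi|z|$ and $e\sqrt\pi/0.406<12$.
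\end{proof}

\begin{remark}
For $p=2$ and $m=79$ we get $N=100$, and the bound is below $2.1\cdot10^{-21}|z|^2$. By \eqref{lanc}, the best constant in the corresponding bound for $R_{2,100}$ is $(2\sum_{k>100}k^{-4})^{1/2}\approx8.1\cdot10^{-4}$.
\end{remark}

\section{Optimality for the Non-local Problem}\label{s5}
From here on $\sigma=2$ and $\alpha=p-1/2$. By the Crouzeix--Palencia theorem \cite{CP}, a matrix-valued rational function $\mathcal F$ without poles on the numerical range of $\hat A$ satisfies $\|\mathcal F(\hat A)\|\le(1+\sqrt2)\sup\|\mathcal F(z)\|$, the supremum being taken over that range. We apply this to finite sections of the column $(e_k(z)/z^p)_k$. If the numerical range of $A$ lies in $\Sigma$, Parseval's identity and Theorem~\ref{upper} give
\begin{equation}\label{matrix}
\|\B u-G(\cdot,\hat A)\B f\|_2\le C\,N^{-\alpha/2}\exp\big(-2\sqrt{\pi\delta\alpha N}\big)\,\|A^p\B f\| .
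\end{equation}
The constant depends on neither the size nor the norm of $A$.

In the following lower bound the vectors and the coefficients may depend on $A$ and $\B f$ in any way. It therefore covers contour quadratures with $\tau$-independent nodes, the Arnoldi method, and rational Krylov methods with adaptively chosen poles.

\begin{theorem}\label{lower}
Let $0\le\theta<\pi/2$. There is $c=c(p,\theta)>0$ with the following property. For every $n\ge1$ there are a real normal matrix $A$ with spectrum in $\Sigma\setminus\{0\}$ and a real vector $\B f\ne\B 0$ such that the solution of \eqref{bvp} satisfies
\[
\Big\|\B u-\sum_{j=1}^n\varphi_j\B v_j\Big\|_2\ge c\,n^{-\alpha/2}\exp\big(-\sqrt{2\pi\delta\alpha n}\big)\,\|A^p\B f\|
\]
for all complex vectors $\B v_j$ and all $\varphi_j\in L^2(0,1)$.
\end{theorem}
\begin{proof}
Let $d=1$ if $\theta=0$ and $d=2$ otherwise, and consider
\[
K(u)=\log\Big|\frac{\cosh(u/2+\mc\theta)}{\sinh(u/2)}\Big|+(d-1)\log\Big|\frac{\cosh(u/2)}{\sinh(u/2+\mc\theta)}\Big| .
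\]
This is a kernel of weight $1$, and $I(K)=d\pi\delta$ by \eqref{int}. We use the mesh with
\[
a^2=2d\pi\delta/\alpha,\qquad\ell=\lceil\sqrt n\,\rceil,\qquad m=\lceil(n+\ell)/d\,\rceil .
\]
Then $2I(K)/a^2=\alpha$ and $c\sqrt n\le W\le C\sqrt n$. Let $X=x_1e^W$, where $x_1>0$ is chosen below. Consider the $dm$ distinct points $\lambda=Xe^{-c_i\pm\mc\theta}$, $1\le i\le m$. For each of them put $h_\lambda=h_i$ and
\[
g_\lambda(\tau)=h_\lambda^{1/2}|\lambda|^{1-p}e^{-\lambda\tau}.
\]

We first work in $L^2(0,\infty)$. By Cauchy's determinant formula, the distance from $g_\lambda$ to the span of the other $g_\mu$ is
\[
\Delta_\lambda=\frac{h_\lambda^{1/2}|\lambda|^{-\alpha}}{\sqrt{2\chi}}\prod_{\mu\ne\lambda}\Big|\frac{\lambda-\mu}{\lambda+\bar\mu}\Big| .
\]
The product equals $\exp(-\sum_{j\ne i}K(c_i-c_j))$, multiplied by $\sin\theta$ if $d=2$. By \eqref{m2} it is at least $ce^{-\alpha c_i}/h_i$, so $\Delta_\lambda\ge ch_\lambda^{-1/2}X^{-\alpha}$. The Gram matrix $\mathsf G$ of the $g_\lambda$ therefore satisfies
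\[
\tr\mathsf G^{-1}=\sum_\lambda\Delta_\lambda^{-2}\le CWX^{2\alpha}.
\]
Let $V$ be the span of the $\varphi_j$, extended by zero to $(1,\infty)$. By the Schmidt--Eckart--Young theorem, $\sum_\lambda\dist(g_\lambda,V)^2$ is at least the sum of the $dm-n\ge\ell$ smallest eigenvalues of $\mathsf G$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{half}
\sum_\lambda\dist_{L^2(0,\infty)}(g_\lambda,V)^2\ge\frac{\ell^2}{\tr\mathsf G^{-1}}\ge c_*WX^{-2\alpha},
\end{equation}
where $c_*>0$ is independent of $n$ and $x_1$.

Now take $x_1=(\alpha W+C_3)/\chi$. The contribution of $(1,\infty)$ to the left side of \eqref{half} is
\[
\sum_\lambda\int_1^\infty|g_\lambda|^2d\tau\le\frac{dW}{2\chi}\,x_1^{-2\alpha}e^{-2\chi x_1}=\frac{de^{-2C_3}}{2\chi}\,WX^{-2\alpha}.
\]
If $C_3$ is large enough, \eqref{half} thus holds in $L^2(0,1)$ with $c_*/2$ in place of $c_*$.

Let $A=\operatorname{diag}(-\lambda)$ and $f_\lambda=h_\lambda^{1/2}|\lambda|^{-p}$, so that $\|A^p\B f\|^2=dW$. The component $u_\lambda$ of the solution is $g_\lambda$ times a constant of modulus $|1-e^{-\lambda}|^{-1}\ge1/2$. Every component of $\sum_j\varphi_j\B v_j$ lies in $V$. The error is therefore at least $cX^{-\alpha}\|A^p\B f\|$. Since $x_1\le C\sqrt n$ and $dm\le(\sqrt n+1)^2$,
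\[
X^{-\alpha}=x_1^{-\alpha}\exp\big(-\sqrt{2\pi\delta\alpha\,dm}\big)\ge c\,n^{-\alpha/2}\exp\big(-\sqrt{2\pi\delta\alpha n}\big).
\]
Finally, conjugate eigenvalues carry equal entries of $\B f$, so a unitary change of basis makes $A$ and $\B f$ real.
\end{proof}

\begin{remark}
For $n=2N+p$, the number of vectors in \eqref{vectors}, Theorem~\ref{lower} matches \eqref{matrix} up to a constant. The scalar estimate of Theorem~\ref{upper} with $\sigma=2$ is optimal too. Indeed, a bound $\|Q(\cdot,z)-\sum_{j\le n}\varphi_j\,r_j(z)\|_2\le\varepsilon|z|^p$ on $\Sigma$, with arbitrary functions $r_j$, gives the error bound $\varepsilon\|\hat A^p\B f\|$ for the normal matrix of Theorem~\ref{lower}.
\end{remark}

\section{Conclusions and Future Work}\label{s6}
The algebraic rate \eqref{old} comes from the way the shifted solutions are combined. The same systems give superexponential convergence for fixed $w$, and geometric convergence on the real axis for fixed $\tau\in(0,1)$. With graded shifts we have attained the exact order of the best worst-case $L^2$ error for sectorial matrices, measured against $\|A^p\B f\|$.

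Some questions remain. Our lower bound on sectors is proved for $\sigma=2$ only, and we do not know whether the optimal error there has an asymptotic constant. All our results assume exact arithmetic, and we report no floating-point experiments. A rounding error analysis, together with a well-conditioned basis for the span of \eqref{vectors}, is the natural next step.

\end{document}
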